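\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathcal{D}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A polynomial time approximation scheme for quadratic optimization with indicator variables and banded matrices of arbitrary condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex quadratic minimization with indicator variables. G\'omez, Han and Lozano gave an approximation scheme for the case where the bandwidth and the extreme eigenvalues of the matrix are fixed. We remove the assumption on the eigenvalues: for every fixed bandwidth and every fixed $\varepsilon>0$, a solution with relative error $\varepsilon$ can be computed in polynomial time. The result holds for all positive definite matrices whose off-diagonal blocks have bounded rank, including matrices with a banded inverse and matrices of bounded pathwidth. The algorithm uses decision diagrams whose nodes carry continuous states, and eliminates these states one dimension at a time. We also show that, under standard complexity assumptions, the exponent of the running time must depend on $\varepsilon$, even for bandwidth three.
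\end{abstract}

\section{Introduction}

Given a positive definite matrix $Q\in\R^{n\times n}$, vectors $c,d\in\R^n$ and a set $Z\subseteq\{0,1\}^n$, we study the mixed-integer quadratic optimization (MIQO) problem
\begin{subequations}\label{eq:miqo}
\begin{align}
h^*=\min_{x\in\R^n,\;z\in Z}\quad& d^\top x+c^\top z+\tfrac12x^\top Qx\\
\text{s.t.}\quad&x_i(1-z_i)=0\qquad i=1,\dots,n.
\end{align}
\end{subequations}
The data are rational, $n\ge2$, and $Z=\{0,1\}^n$ except in Remark~\ref{rem:constraints}.

We say that $Q$ has \emph{cut rank at most $k$} if, for every $p$, the block $(Q_{ij})_{i>p,\,j\le p}$ has rank at most $k$. Such matrices are also called quasiseparable \citep{EG}. The main example is a matrix of bandwidth $k$, in which all entries more than $k$ places from the diagonal vanish. Inverses of such matrices also have cut rank at most $k$, as do sums of a diagonal matrix and a matrix of rank $k$. After a reordering of the variables, so do matrices whose support graph has pathwidth $k$ \citep{Kin}.

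Our goal is to approximate \eqref{eq:miqo} in polynomial time when $k$ is fixed and nothing is assumed about the spectrum of $Q$.

\subsection{Monitoring problems and the condition number}

\citet{GHL} study \eqref{eq:miqo} because of its role in the monitoring of time series. There, a sparse and smooth signal is estimated from observations $y$ by solving
\begin{equation}\label{eq:monitoring}
\min_{x\in\R^n}\;\tfrac12\|y-x\|_2^2+\tfrac12x^\top Rx+\mu\|x\|_0,
\end{equation}
where $R\succeq0$ is banded and $\mu>0$. The condition number $\cond(Q)$ of $Q=I+R$ grows with the weight given to the temporal model. It is unbounded when $R$ enforces linear dynamics almost exactly.

Problem \eqref{eq:miqo} can be solved exactly in polynomial time if $Q$ is tridiagonal \citep{LFGK}, has a tridiagonal inverse \citep{LGA}, or is supported on a tree \citep{BFGK24}. It is NP-hard for bandwidth two; see the discussion in \citet{FG}. For general bandwidth $k$, \citet[Theorem~1]{GHL} approximate $h^*$ within an additive error $\varepsilon$ by a shortest path in a decision diagram. They bound the number of its arcs by
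\[
n\left\lceil\left(\frac{C\|d\|_\infty^2n}{\varepsilon}\right)^{1+k/|\log\gamma|}\right\rceil,\qquad \gamma=\frac{\sqrt{\cond(Q)}-1}{\sqrt{\cond(Q)}+1},
\]
where $C$ depends on $k$ and on the extreme eigenvalues of $Q$. This is a fully polynomial time approximation scheme (FPTAS) when those quantities are fixed. However, the exponent grows like $k\sqrt{\cond(Q)}$.

Other approaches also depend on numerical parameters. \citet{DK} give an FPTAS for subset selection with a banded covariance matrix of polynomially bounded condition number. The discretization of \citet{BC} has exponent $O(k)$ and covers a much larger class of problems. Its error scales with the magnitude of the data, so it is pseudopolynomial for \eqref{eq:miqo}. \citet{CFGHL} extend approximate decision diagrams to other sparse and inverse-sparse matrices, again by means of the decay rate $\gamma$. Exact results are available for well-conditioned matrices under a margin condition \citep{BFGK26} and for random data \citep{FG}. For unstructured sparse least squares there is complexity-theoretic evidence that a dependence on the condition number is unavoidable \citep{LMW}.

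\subsection{Overview of the proposed method}

Dropping the indicator constraints from \eqref{eq:miqo} gives the lower bound
\[
h_0=\sum_{i=1}^n\min\{c_i,0\}-\tfrac12d^\top Q^{-1}d.
\]
Our main result, Theorem~\ref{thm:main}, finds a feasible solution of value at most
\begin{equation}\label{eq:guarantee}
h^*+\varepsilon(h^*-h_0)
\end{equation}
in time $n^{(2k/\varepsilon)^{O(k)}}$ times a polynomial in the encoding length. For \eqref{eq:monitoring}, and for any least squares objective with nonnegative indicator costs, this implies a $(1+\varepsilon)$-approximation in the usual sense. To our knowledge this is the first polynomial time approximation scheme (PTAS) for \eqref{eq:miqo} without a conditioning assumption, even for banded matrices.

Without such an assumption, the influence of an early decision need not decay, so it cannot be forgotten after a fixed number of steps. We use two ideas in its place.

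The first idea is to repair errors by enlarging the support. A linear combination of solutions is supported on the union of their supports. Thus, if cheap partial solutions reach very different continuous states, the union of a few of them can absorb any small fraction of that difference. We merge partial solutions whose states differ by such a fraction. All the resulting errors along a stretch of time are then repaired by a bounded number of unions, each much cheaper than the stretch.

This works until the objective becomes sensitive to a direction in which errors are being made. The second idea is that, at such a point, the direction can be discretized with polynomially many values, so the state loses a dimension. Cutting at all such points gives a new problem of the same kind whose states have smaller dimension. After $k$ rounds, only a path problem remains. The induction was suggested by the factorization forests of \citet{Sim}, although that theorem is not used.

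The contribution is theoretical. The exponent is large and, unlike the diagrams of \citet{GHL}, ours depend on $c$ and $d$. We make no claim about real-time performance.

\subsection{Outline and notation}

In \S\ref{sec:background} we collect facts on quadratic forms. In \S\ref{sec:dd} we define diagrams with continuous states and a merging rule. In \S\ref{sec:ptas} we prove the main result, and in \S\ref{sec:hard} we show that it cannot be strengthened to an FPTAS.

\subsubsection*{Notation}
Let $[n]=\{1,\dots,n\}$, $c(S)=\sum_{i\in S}c_i$, and $\|y\|_M^2=y^\top My$. The symbol $\preceq$ denotes the semidefinite order, and inequalities between functions are pointwise. Vectors and matrices may have dimension zero. With $\bar x=-Q^{-1}d$, define
\[
q(S)=\min\left\{\tfrac12\|x-\bar x\|_Q^2:\;x_i=0\text{ for all }i\notin S\right\},\qquad S\subseteq[n].
\]
This function is nonincreasing in $S$. An indicator with negative cost can always be set to one. We may therefore replace negative costs by zero and switch on those indicators at the end. From now on $c\ge0$, and
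\begin{equation}\label{eq:setproblem}
h^*-h_0=\min_{S\subseteq[n]}\;c(S)+q(S).
\end{equation}
Given $1\le k\le n$ and accuracies $\varepsilon,\delta\in(0,1]$, we use the parameters
\begin{equation}\label{eq:parameters}
s=4k+2,\qquad L=\left\lceil\frac{20ks^2}{\varepsilon}\right\rceil,\qquad \eta=\frac1{\lceil100kn/\delta\rceil},\qquad\rho=\frac{\eta}{8sn^2},\qquad K=\frac{16k}{\rho\eta^3}.
\end{equation}

\section{Background on quadratic forms}\label{sec:background}

A \emph{form} is a positive definite quadratic form $\varphi(\tau,\xi,\xi')$. The vectors $\xi$ and $\xi'$ have dimension at most $k$ and are the initial and final \emph{states}. The scalar $\tau$ homogenizes linear terms, and equals one in actual solutions. We write $\theta=(\tau,\xi)$ and let $W_\varphi$ be the inverse of the matrix of $\varphi$. Thus $\varphi\le\alpha\psi$ if and only if $W_\psi\preceq\alpha W_\varphi$.

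Completing the square defines matrices $M_\varphi\succ0$, $N_\varphi\succ0$ and $G_\varphi$ with
\begin{equation}\label{eq:square}
\varphi(\theta,\xi')=\|\theta\|_{M_\varphi}^2+\|\xi'-G_\varphi\theta\|_{N_\varphi^{-1}}^2,\qquad
W_\varphi=\begin{pmatrix}I\\G_\varphi\end{pmatrix}M_\varphi^{-1}\begin{pmatrix}I\\G_\varphi\end{pmatrix}^{\!\top}+\widehat N_\varphi .
\end{equation}
Here and below, $\widehat D=\left(\begin{smallmatrix}0&0\\0&D\end{smallmatrix}\right)$ pads a matrix on the final state with zeros. Let $O_\varphi$ be $M_\varphi$ without the row and column of $\tau$, and let $T_\varphi$ be $G_\varphi$ without the column of $\tau$. Then
\begin{equation}\label{eq:meaning}
\varphi(0,y,T_\varphi y)=\|y\|^2_{O_\varphi},\qquad\varphi(0,0,y)=\|y\|^2_{N_\varphi^{-1}}.
\end{equation}
So $T_\varphi$ transports a perturbation of the initial state, $O_\varphi$ measures the sensitivity to it, and $N_\varphi$ measures how freely the final state can be moved. For $D\succeq0$,
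\begin{equation}\label{eq:schur}
\widehat D\preceq W_\varphi\iff D\preceq N_\varphi.
\end{equation}
Both directions follow from \eqref{eq:square}; for the forward one, multiply by $(-G_\varphi\;\;I)$ on the left and by its transpose on the right.

We use three operations, which are familiar from Kalman filtering and from the parallel sums of \citet{AD}.
\begin{itemize}
\item The \emph{concatenation} of $\varphi$ and $\psi$ is $(\varphi*\psi)(\tau,\xi,\xi'')=\min_{\xi'}\{\varphi(\tau,\xi,\xi')+\psi(\tau,\xi',\xi'')\}$. It is associative, and \eqref{eq:meaning} gives $N_{\varphi*\psi}\succeq N_\psi$.
\item The \emph{mixture} of forms $\varphi_j$, with positive weights $\lambda_j$ summing to one, is the form with inverse matrix $\sum_j\lambda_jW_{\varphi_j}$.
\item The \emph{relaxation} of $\varphi$ by $D=BB^\top$ is $\varphi^D(\theta,\xi')=\min_y\{\varphi(\theta,\xi'-By)+\|y\|_2^2\}$. Its inverse matrix is $W_\varphi+\widehat D$.
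\end{itemize}
The form $\varphi^D$ is nonincreasing in $D$, and we have $(\varphi^D)^{D'}=\varphi^{D+D'}$ and $\psi*\varphi^D=(\psi*\varphi)^D$. An inequality $\varphi\le\alpha\varphi'$ with $\alpha\ge1$ is preserved when $\varphi$ and $\varphi'$ are concatenated with the same form or relaxed by the same matrix.

\begin{example}
The form $\varphi_a=\tau^2+\omega\xi^2+(\xi'-\xi-a\tau)^2/\nu$ has $O=\omega$, $T=1$ and $N=\nu$. For small $\nu$ it forces the state to increase by almost exactly $a$. The mixture of $\varphi_a$ and $\varphi_{a'}$ with equal weights has $N=\nu+(a-a')^2/4$. Its final state can therefore be moved cheaply by a small fraction of $|a-a'|$, however small $\nu$ is.\hfill$\blacksquare$
\end{example}

The first lemma is a matrix version of the existence of volumetric spanners \citep{HKM}. Its proof is the determinant exchange argument used by \citet{BMV}.

\begin{lemma}\label{lem:spanner}
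Every finite nonempty family of positive semidefinite matrices of size at most $2k+1$ contains $s$ members, repetitions allowed, whose sum dominates every member in the semidefinite order.
\end{lemma}
\begin{proof}
Restrict the matrices to the sum of their ranges, which we may assume to be nonzero. Choose $s$ members whose sum has maximum determinant. This determinant is positive, and after a congruence the sum is $I$. The traces of the chosen members add up to at most $s/2$, so one of them, say $X$, has $\tr X\le1/2$. For any member $Y$, maximality gives
\[
1\ge\det(I-X+Y)\ge\det(I-X)\bigl(1+\tr((I-X)^{-1}Y)\bigr)\ge\tfrac12(1+\tr Y).
\]
Hence $\tr Y\le1$ and $Y\preceq I$.
\end{proof}

The algorithm finds such members by enumerating all $s$-tuples. The second lemma moves a relaxation past a form that is insensitive to it.

\begin{lemma}\label{lem:pass}
If $D\succeq0$ and $\tr(O_\psi D)\le\eta^2$, then $(\varphi*\psi)^{T_\psi DT_\psi^\top}\le(1+2\eta)\,(\varphi^D*\psi)$.
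\end{lemma}
\begin{proof}
Write $D=BB^\top$ and fix $(\tau,\xi,\xi'')$. For some $\xi'$ and $y$, the value of $\varphi^D*\psi$ is
\[
\varphi(\tau,\xi,\xi')+\|y\|_2^2+\psi(\tau,\xi'+By,\xi'').
\]
The left side of the claim is at most $\varphi(\tau,\xi,\xi')+\|y\|_2^2+\psi(\tau,\xi',\xi''-T_\psi By)$. The two arguments of $\psi$ differ by $(0,By,T_\psi By)$, at which $\psi$ is at most $\eta^2\|y\|_2^2$ by \eqref{eq:meaning}. Therefore
\[
\psi(\tau,\xi',\xi''-T_\psi By)\le(1+\eta)\psi(\tau,\xi'+By,\xi'')+(1+1/\eta)\eta^2\|y\|_2^2,
\]
and the claim follows.
\end{proof}

\section{Decision diagrams with continuous states}\label{sec:dd}

In \S\ref{sec:def} we define the diagrams and construct an initial one. In \S\ref{sec:merge} we compress the set of cheap paths between two nodes to a list of polynomial size.

\subsection{Definition of the diagrams}\label{sec:def}

We fix targets $\bar c,\bar q>0$ and look for a set $S$ that approximately satisfies $c(S)\le\bar c$ and $q(S)\le\bar q$. Dividing $c$ by $\bar c$, and $Q$ and $d$ by $\bar q$, we assume that $\bar c=\bar q=1$.

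\begin{definition}[Diagram]
A \emph{diagram} is a directed acyclic multigraph $(\mathcal V,\mathcal A)$ in which every path has at most $n$ arcs. It has a root $r$ with no incoming arcs and a set of terminals with no outgoing arcs. Every node carries a state space of dimension at most $k$, which is zero at the root and at the terminals. Every arc $a$ carries a \emph{support} $S_a\subseteq[n]$ and a form $\varphi_a$ on the states of its tail and head.

The \emph{dimension} of the diagram is the largest dimension of a state space. Its \emph{size} is $\sigma=\max\{|\mathcal V|+|\mathcal A|,L,1/\eta\}$.
\end{definition}

A path $P$ has \emph{cost} $c(P)=\sum_{a\in P}c(S_a)$, and its form $\varphi_P$ is the concatenation of the forms of its arcs. A path from the root to a terminal is \emph{complete}, and its \emph{value} is $\varphi_P(1)$. We write $u\prec v$ if there is a nonempty path from $u$ to $v$. We abbreviate $O_{\varphi_a}$ to $O_a$, and similarly for the other matrices and for other objects that carry a form.

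\begin{definition}[Valid diagram]\label{def:valid}
A diagram is \emph{valid} if for every $S\subseteq[n]$ there are convex functions $\Phi_{uv}(\tau,\xi,\xi')$ with values in $[0,\infty]$, one for each pair $u\prec v$, such that:
\begin{enumerate}
\item[(V1)] $\Phi_{uv}\le\varphi_a$ for every arc $a$ from $u$ to $v$ with $S_a\subseteq S$;
\item[(V2)] $\Phi_{uw}(\tau,\xi,\xi'')\le\Phi_{uv}(\tau,\xi,\xi')+\Phi_{vw}(\tau,\xi',\xi'')$ whenever $u\prec v\prec w$;
\item[(V3)] $\Phi_{rv}(1)\ge q(S)$ for every terminal $v\succ r$.
\end{enumerate}
\end{definition}

The functions $\Phi_{uv}$ appear only in the analysis. We set $\Phi_{vv}(\tau,\xi,\xi')=0$ if $\xi=\xi'$ and $\infty$ otherwise, so that (V2) also holds when consecutive nodes coincide.

A \emph{shortcut} is a pair, consisting of a support and a form, that is obtained from arcs by repeatedly concatenating consecutive shortcuts and mixing shortcuts with the same endpoints. In both operations the new support is the union of the old ones. In particular, every path defines a shortcut.

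\begin{lemma}\label{lem:shortcut}
In a valid diagram, (V1) holds for all shortcuts. Consequently, every complete path $P$ satisfies $c(S_P)\le c(P)$ and $q(S_P)\le\varphi_P(1)$.
\end{lemma}
\begin{proof}
Concatenation preserves (V1) by (V2). Let $\varphi$ be a mixture, with inverse matrix $W=\sum_j\lambda_jW_{\varphi_j}$. Given a point $y$, put $y_j=W_{\varphi_j}W^{-1}y$. Then $\sum_j\lambda_jy_j=y$, and convexity gives
\[
\Phi_{uv}(y)\le\sum_j\lambda_j\varphi_j(y_j)=y^\top W^{-1}y=\varphi(y).
\]
The last statement follows from $c\ge0$ and from (V3) with $S=S_P$.
\end{proof}

\begin{proposition}\label{prop:initial}
If $Q$ has cut rank at most $k$, one can construct in polynomial time a valid diagram with $n+1$ nodes and $2n$ arcs that has the following property. For every $S$ with $q(S)\le1$, there is a complete path of cost $c(S)$ and value at most $1+4n\eta$.
\end{proposition}
\begin{proof}
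Factor $H=Q/2$ as $U^\top\Delta U$, where $\Delta$ is diagonal and $U$ is unit lower triangular with columns $U_1,\dots,U_n$. Let $J_p$ set the first $p$ coordinates of a vector to zero, and let $V_p$ be the span of $J_pU_1,\dots,J_pU_p$. Partitioning after index $p$ gives $H_{21}=U_{22}^\top\Delta_{22}U_{21}$, so $\dim V_p=\operatorname{rank}U_{21}\le k$. Moreover, $V_0=V_n=\{0\}$. The nodes are $0,\dots,n$, and node $p$ has state space $V_p$, expressed in any rational basis.

Define
\[
\omega_p=\xi_{p-1}+(x_p-\tau\bar x_p)U_p-\xi_p,\qquad
g_p(\tau,\xi_{p-1},\xi_p,x_p)=(1+\eta)\Delta_{pp}(\omega_p)_p^2+\frac{2n}{\eta}\|J_p\omega_p\|_\Delta^2 .
\]
The first $p-1$ coordinates of $\omega_p$ vanish. For $\tau=1$ we have $\sum_p\omega_p=U(x-\bar x)$, and so, for any choice of states,
\begin{equation}\label{eq:initial}
\|x-\bar x\|_H^2\le(1+\eta)\sum_p\Delta_{pp}(\omega_p)_p^2+\Bigl(1+\frac1\eta\Bigr)\Bigl\|\sum_pJ_p\omega_p\Bigr\|_\Delta^2\le\sum_pg_p.
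\end{equation}

There are two arcs from $p-1$ to $p$. One has support $\emptyset$ and uses $g_p$ with $x_p=0$. The other has support $\{p\}$ and uses $\min_{x_p}g_p$. To obtain positive definite forms, add to both the term
\[
\eta\tau^2+\eta\,\frac{\|\xi_{p-1}\|_2^2+\|\xi_p\|_2^2}{\|U\|_F^2\tr(H^{-1})}.
\]
Given $S$, let $\Phi_{ij}$ be the minimum of $\sum_{i<p\le j}g_p$ over the intermediate states and over the $x_p$, with $x_p=0$ for $p\notin S$. These functions are convex and satisfy (V1) and (V2). Inequality \eqref{eq:initial} gives (V3).

Finally, let $x$ attain $q(S)\le1$, put $y=x-\bar x$, and take the states
\begin{equation}\label{eq:exactstates}
\xi_p=J_p\sum_{i\le p}y_iU_i .
\end{equation}
Then $J_p\omega_p=0$ for all $p$, so $\sum_pg_p=(1+\eta)q(S)$. Also $\|\xi_p\|_2^2\le\|U\|_F^2\|y\|_2^2\le\|U\|_F^2\tr(H^{-1})$. The added terms therefore contribute at most $3n\eta$.
\end{proof}

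\subsection{Compressing the set of paths}\label{sec:merge}

Like \citet{GHL}, we merge paths by comparing inverse matrices. As in the pruning of Riccati recursions by \citet{VZAHT}, the comparison uses the semidefinite order. Our tolerance, however, is a matrix computed from the competing paths.

\begin{definition}[Lists and envelopes]\label{def:lists}
Fix a node $u$ and a \emph{budget} $\beta>0$. Process the nodes $v\succ u$ in topological order as follows.
\begin{enumerate}
\item The \emph{candidates} at $v$ are the paths of cost at most $\beta$ of two kinds: single arcs from $u$ to $v$; and paths $\pi a$, where $a$ is an arc from some $v'\succ u$ to $v$, $\pi\in\mathcal L_{v'}$, and
\begin{equation}\label{eq:test}
\tr(O_aN_{v'})\le\eta^2 .
\end{equation}
If there is no candidate, set $\mathcal L_v=\emptyset$ and $N_v=0$, and skip the next two steps.
\item Apply Lemma~\ref{lem:spanner} to the matrices $W_\pi$ of the candidates. The \emph{envelope} $E_v$ is the mixture of the $s$ selected candidates with equal weights. Set $N_v=N_{E_v}$ and $G_v=G_{E_v}$.
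\item Scan the candidates in order of nondecreasing cost. Discard $\pi$ if a path $\pi'$ already in the \emph{list} $\mathcal L_v$ satisfies
\begin{equation}\label{eq:merge}
\varphi_{\pi'}^{\rho N_v}\le(1+\rho)\varphi_\pi.
\end{equation}
Otherwise add $\pi$ to $\mathcal L_v$.
\end{enumerate}
When $u$ and $\beta$ vary, we write $\mathcal L(u,v,\beta)$, $E(u,v,\beta)$ and $N(u,v,\beta)$.
\end{definition}

Every candidate $\pi$ has a \emph{representative} $\pi'\in\mathcal L_v$, possibly $\pi$ itself, that satisfies \eqref{eq:merge} and $c(\pi')\le c(\pi)$. The support of an envelope costs at most $s\beta$. Since $W_\pi\preceq sW_{E_v}$, every candidate $\pi$ at $v$ satisfies
\begin{equation}\label{eq:envelope}
\|\xi'-G_v\theta\|^2_{N_v^{-1}}\le\varphi_{E_v}(\theta,\xi')\le s\,\varphi_\pi(\theta,\xi').
\end{equation}

\begin{proposition}\label{prop:lists}
In a diagram of size $\sigma$, every list has at most $\sigma^{O(k^2)}$ members.
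\end{proposition}
\begin{proof}
We show that the relaxed form of each candidate is within a polynomial factor of one of $|\mathcal A|^s$ reference forms, and then count.

\medskip\noindent\textbf{The initial state.}
To each arc $a$ that occurs in a candidate we attach a matrix $R_a\succeq0$, which does not depend on the candidate. If $a$ leaves $u$, let $R_a=M_a$. If $a$ leaves $v'\succ u$, define $R_a$ by $\|\theta\|_{R_a}=\|(\tau,G_{v'}\theta)\|_{M_a}$.

Consider a candidate $\pi a$ with $\pi\in\mathcal L_{v'}$. By \eqref{eq:test}, $O_a\preceq\eta^2N_{v'}^{-1}$. Together with \eqref{eq:envelope}, this gives
\[
\Bigl|\,\|(\tau,\xi')\|_{M_a}-\|\theta\|_{R_a}\Bigr|\le\|\xi'-G_{v'}\theta\|_{O_a}\le\eta\sqrt{s\,\varphi_\pi(\theta,\xi')}.
\]
By the triangle inequality in $\R^2$, each of the functions
\[
\varphi_\pi(\theta,\xi')+\|(\tau,\xi')\|_{M_a}^2\qquad\text{and}\qquad\varphi_\pi(\theta,\xi')+\|\theta\|_{R_a}^2
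\]
is at most $(1+\eta\sqrt s)^2$ times the other. Minimizing over $\xi'$ shows that the same holds for $M_{\pi a}$ and $M_\pi+R_a$. Since $(1+\eta\sqrt s)^{2n}\le2$, induction gives $\frac12\sum_{a\in\pi}R_a\preceq M_\pi\preceq2\sum_{a\in\pi}R_a$ for every candidate $\pi$. Apply Lemma~\ref{lem:spanner} to $\{R_a:a\in\pi\}$ and let $R$ be the resulting sum. Then
\begin{equation}\label{eq:marginal}
\frac1{2s}R\preceq M_\pi\preceq2nR,
\end{equation}
and there are at most $|\mathcal A|^s$ possible matrices $R$.

\medskip\noindent\textbf{The final state.}
Let $\pi$ be a candidate at $v$ and write $N=N_v$. Define the reference form
\[
\psi(\theta,\xi')=\|\theta\|_R^2+\|\xi'-G_v\theta\|^2_{N^{-1}}.
\]
Taking $\xi'=G_\pi\theta$ in \eqref{eq:envelope} gives $\|(G_\pi-G_v)\theta\|^2_{N^{-1}}\le s\|\theta\|^2_{M_\pi}$. Hence
\[
\varphi_\pi^N(\theta,\xi')\le\|\theta\|^2_{M_\pi}+\|\xi'-G_\pi\theta\|^2_{N^{-1}}\le(1+2s)\|\theta\|^2_{M_\pi}+2\|\xi'-G_v\theta\|^2_{N^{-1}}\le6sn\,\psi(\theta,\xi').
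\]
Conversely, choose $y$ with $\varphi_\pi^N(\theta,\xi')=\varphi_\pi(\theta,\xi'-y)+\|y\|^2_{N^{-1}}$. By \eqref{eq:marginal} and \eqref{eq:envelope}, each of the two terms of $\psi$ is at most $2s$ times this quantity. Thus $\psi\le4s\,\varphi_\pi^N$.

\medskip\noindent\textbf{Counting.}
Fix $R$ and use coordinates in which $\psi$ is the squared Euclidean norm. For every candidate associated with $R$, the eigenvalues of $W_\pi+\widehat N$ lie in $[1/(6sn),4s]$. These matrices have size at most $s/2$. If two of them, belonging to $\pi$ and $\pi'$, differ by at most $\rho/(3s^2n)$ in each entry, then
\[
W_\pi+\widehat N\preceq(1+\rho)(W_{\pi'}+\widehat N),\qquad\text{and so}\qquad W_\pi\preceq(1+\rho)(W_{\pi'}+\rho\widehat N).
\]
This is \eqref{eq:merge}. It also holds with $\pi$ and $\pi'$ exchanged, so at most one of the two is kept. Therefore $|\mathcal L_v|\le|\mathcal A|^s(1+24s^3n/\rho)^{s^2/4}=\sigma^{O(k^2)}$.
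\end{proof}

\section{A polynomial time approximation scheme}\label{sec:ptas}

We now state the main result. All running times are in the bit model, and omit a factor that is a fixed polynomial in the encoding length of the input.

\begin{theorem}\label{thm:main}
Let $Q\succ0$ have bandwidth at most $k$ or, more generally, cut rank at most $k$, and let $0<\varepsilon\le1$. A deterministic algorithm finds a feasible solution of \eqref{eq:miqo} with objective value at most $h^*+\varepsilon(h^*-h_0)$ in time
\[
\min\left\{n^{(2k/\varepsilon)^{O(k)}},\;\bigl(n\cond(Q)/\varepsilon\bigr)^{O(k)}\right\}.
\]
\end{theorem}

The first bound is our contribution. The second comes from a routine discretization in the spirit of \citet{DK} and \citet{BC}. We include it so that the theorem also contains the additive FPTAS of \citet{GHL}: taking $x=0$ shows that $h^*-h_0\le n\|d\|_\infty^2/(2\lambda_{\min}(Q))$.

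The first bound follows from a bicriteria statement, in which the dependence on the accuracy of the quadratic term is polynomial.

\begin{theorem}\label{thm:bicriteria}
Let $Q\succ0$ have cut rank at most $k$, and let $c\ge0$, $\bar c,\bar q>0$ and $\varepsilon,\delta\in(0,1]$. Suppose that some $S$ satisfies $c(S)\le\bar c$ and $q(S)\le\bar q$. Then a set $S'$ with $c(S')\le(1+\varepsilon)\bar c$ and $q(S')\le(1+\delta)\bar q$ can be found in time $(n/\delta)^{(2k/\varepsilon)^{O(k)}}$.
\end{theorem}

The proofs occupy the remainder of the section. We use only the budgets
\[
\beta=\frac{2^i}{nL},\qquad i=0,1,\dots,\lceil\log_2(2n)\rceil .
\]

\subsection{Repairing the effects of merging}

Inequality \eqref{eq:merge} compares a discarded path with a relaxation of its representative. That relaxation need not correspond to any feasible solution. The following shortcuts make up for the difference.

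\begin{definition}[Bundle]
Fix a budget $\beta$. Let $P'$ be a path made of at most $2L+2s$ pieces, each of which is a single arc or a member of a list with budget $\beta$. A \emph{detour} of $P'$ is either $P'$ itself, or the shortcut obtained by replacing the part of $P'$ between two of its nodes $u\prec v$ by the envelope $E(u,v,\beta)$. A \emph{bundle} is a mixture of $P'$, with weight $1-\eta$, and of $s$ detours of $P'$, each with weight $\eta/s$.
\end{definition}

Every arc is a bundle. The support of a bundle costs at most $c(P')+s^2\beta$. By Proposition~\ref{prop:lists}, all bundles can be enumerated in $\sigma^{O(k^2L)}$ steps.

For the analysis, fix a complete path $P=(a_1,\dots,a_m)$ with nodes $v_0,\dots,v_m$. Write $P[i,j]=(a_{i+1},\dots,a_j)$ for the \emph{stretch} from $v_i$ to $v_j$. Given a budget $\beta$ and indices $i<j\le t$, put
\[
D_{ijt}=(T_{a_t}\cdots T_{a_{j+1}})\,N(v_i,v_j,\beta)\,(T_{a_t}\cdots T_{a_{j+1}})^\top,
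\]
where an empty product is the identity. This is the freedom provided by an envelope, transported along $P$ to $v_t$.

\begin{definition}[Short and quiet stretches]
Let $p<\ell$. The stretch $P[p,\ell]$ is \emph{$\beta$-short} if $c(P[p,\ell-1])\le L\beta$. It is \emph{$\beta$-quiet} if $\tr(O_{a_{t+1}}D_{ijt})\le\eta^2$ for all $p\le i<j\le t<\ell$.
\end{definition}

Both properties hold for single arcs and are inherited by sub-stretches.

\begin{proposition}\label{prop:bundle}
If $P[p,\ell]$ is $\beta$-short and $\beta$-quiet, then there is a bundle $\Gamma$ from $v_p$ to $v_\ell$ such that:
\begin{enumerate}
\item[(i)] $c(S_\Gamma)\le c(P[p,\ell])+s^2\beta$;
\item[(ii)] $\varphi_\Gamma\le e^{5n\eta}\varphi_{P[p,\ell]}$;
\item[(iii)] $N_\Gamma\succeq\rho D_{ij\ell}$ for all $p\le i<j\le\ell$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $D_t=\sum_{p\le i<j\le t}D_{ijt}$, a sum of at most $n^2$ terms. For $p\le i\le t<\ell$ we have
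\begin{equation}\label{eq:Drec}
D_{t+1}\succeq T_{a_{t+1}}D_tT_{a_{t+1}}^\top+N(v_i,v_{t+1},\beta),\qquad\tr(O_{a_{t+1}}\,\rho D_t)\le\rho n^2\eta^2\le\eta^2 .
\end{equation}
Apply Lemma~\ref{lem:spanner} to the matrices $D_{ij\ell}$ with $p\le i<j\le\ell$. This gives a multiset $\mathcal J$ of $s$ pairs with
\begin{equation}\label{eq:dominant}
D_\ell\preceq n^2\sum_{(i,j)\in\mathcal J}D_{ij\ell}.
\end{equation}

\medskip\noindent\textbf{Construction of $P'$.}
Split $P[p,\ell-1]$ by alternately taking a maximal run of arcs of cost at most $\beta$, possibly empty, and one further arc. A run and the arc after it together cost more than $\beta$, so there are at most $L-1$ such pairs. With a final run and the arc $a_\ell$, we obtain at most $2L$ pieces. Split further at $v_i$ and $v_j$ for each $(i,j)\in\mathcal J$. There are now at most $2L+2s$ pieces, and every piece of cost more than $\beta$ is a single arc. Such pieces are kept unchanged.

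Let $P[i,j]$ be a piece of cost at most $\beta$. Start with the empty path $\pi_i$, and for $t=i,\dots,j-1$ let $\pi_{t+1}$ be the representative of $\pi_ta_{t+1}$ in $\mathcal L(v_i,v_{t+1},\beta)$. The path $\pi_ta_{t+1}$ is indeed a candidate. Its cost is at most $c(P[i,t+1])\le\beta$ by induction, and for $t>i$ the test \eqref{eq:test} is the quietness condition for $D_{itt}$. Replace the piece by $\pi_j$. The resulting path $P'$ visits the endpoints of all pieces, and $c(P')\le c(P[p,\ell])$.

\medskip\noindent\textbf{The accumulated error.}
Let $v_j$ be an endpoint of a piece and let $P'_j$ be the part of $P'$ after $v_j$. Let $\chi$ be any form whose final state is that of $v_j$. With $\alpha=e^{3n\eta}\le2$, we claim that
\begin{equation}\label{eq:claim}
(\chi*\varphi_{P'_j})^{\rho D_\ell}\le\alpha\,(\chi*\varphi_{P[j,\ell]})\qquad\text{and}\qquad\varphi_{P'}^{\rho D_\ell}\le\alpha\,\varphi_{P[p,\ell]},
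\end{equation}
where concatenation with an empty path has no effect.

For $t\ge j$, let $\chi_t$ be the concatenation of $\chi$, the replacements of the pieces completed between $v_j$ and $v_t$, and the current representative $\pi_t$ if $v_t$ is interior to a piece. Write $a=a_{t+1}$, and let $v_i$ be the first node of the piece that contains $a$. By \eqref{eq:merge},
\[
\chi_{t+1}^{\rho N(v_i,v_{t+1},\beta)}\le(1+\rho)(\chi_t*\varphi_a).
\]
This also holds for an unchanged piece, since then $\chi_{t+1}=\chi_t*\varphi_a$. Relax both forms by $\rho T_aD_tT_a^\top$. Using \eqref{eq:Drec} and Lemma~\ref{lem:pass}, we obtain
\[
\chi_{t+1}^{\rho D_{t+1}}\le(1+\rho)(\chi_t*\varphi_a)^{\rho T_aD_tT_a^\top}\le(1+\rho)(1+2\eta)\,(\chi_t^{\rho D_t}*\varphi_a).
\]
Since $\chi^{\rho D_j}\le\chi$ and $(1+\rho)(1+2\eta)\le e^{3\eta}$, induction on $t$ proves the first inequality in \eqref{eq:claim}. The second follows from the same induction without $\chi$. It starts at $t=p+1$, where the required bound is \eqref{eq:merge}, or is trivial if the first piece is unchanged.

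\medskip\noindent\textbf{The detours absorb the error.}
For each $(i,j)\in\mathcal J$ we find a detour $X_{ij}$ of $P'$ with
\begin{equation}\label{eq:detour}
\widehat D_{ij\ell}\preceq4\bigl(W_{X_{ij}}+\rho\widehat D_\ell\bigr).
\end{equation}
If there is no envelope from $v_i$ to $v_j$, then $D_{ij\ell}=0$ and we take $X_{ij}=P'$. Otherwise let $X_{ij}$ be the detour through $E(v_i,v_j,\beta)$. Let $\chi$ be the form of the part of $X_{ij}$ up to $v_j$, and put $\psi=\chi*\varphi_{P[j,\ell]}$.

Set $B_t=T_{a_t}\cdots T_{a_{j+1}}N(v_i,v_j,\beta)^{1/2}$, so that $D_{ijt}=B_tB_t^\top$. Given $y$, use $\tau=0$, the state zero up to $v_i$, and the state $B_ty$ at $v_t$ for $t\ge j$. By \eqref{eq:meaning} and quietness,
\[
\psi(0,0,B_\ell y)\le\|y\|_2^2+\sum_{t=j}^{\ell-1}\|B_ty\|^2_{O_{a_{t+1}}}\le(1+n\eta^2)\|y\|_2^2\le2\|y\|_2^2.
\]
Thus $B_\ell^\top N_\psi^{-1}B_\ell\preceq2I$, that is, $D_{ij\ell}\preceq2N_\psi$. By \eqref{eq:schur} and \eqref{eq:claim}, $\widehat D_{ij\ell}\preceq2W_\psi\preceq2\alpha(W_{X_{ij}}+\rho\widehat D_\ell)$. This proves \eqref{eq:detour}.

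Combining \eqref{eq:dominant} and \eqref{eq:detour} gives $\widehat D_\ell\preceq4n^2\sum_{\mathcal J}W_{X_{ij}}+4sn^2\rho\widehat D_\ell$. Since $4sn^2\rho\le1/2$, it follows that
\begin{equation}\label{eq:absorb}
\rho\widehat D_\ell\preceq8n^2\rho\sum_{(i,j)\in\mathcal J}W_{X_{ij}}=\frac\eta s\sum_{(i,j)\in\mathcal J}W_{X_{ij}}.
\end{equation}
Let $\Gamma$ be the bundle formed by $P'$ and these detours. Property (i) holds by construction. By \eqref{eq:absorb} we have $\rho\widehat D_\ell\preceq W_\Gamma$, so \eqref{eq:schur} gives (iii). Finally, \eqref{eq:claim} and \eqref{eq:absorb} give
\[
W_{P[p,\ell]}\preceq\alpha\bigl(W_{P'}+\rho\widehat D_\ell\bigr)\preceq\frac\alpha{1-\eta}W_\Gamma,
\]
which implies (ii).
\end{proof}

\subsection{Reduced decision diagrams}

When a stretch stops being quiet, property (iii) provides a direction that the bundle can adjust and to which the next arc is sensitive. We now discretize that direction.

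A \emph{link} is a concatenation of one, two or three bundles. A \emph{gate} is a triple $w=(F,a,\nu)$, where $F$ is a link ending at a node $v(w)$, $a$ is an arc leaving $v(w)$ such that
\begin{equation}\label{eq:gate}
\tr(O_aN_F)\ge\rho\eta^2,
\end{equation}
and $\nu\in[-2,2]$ is an integer multiple of $1/K$.

A triangular factorization writes $N_F=\sum_i\lambda_ib_ib_i^\top$ with at most $k$ linearly independent vectors, and then $\|b_i\|^2_{N_F^{-1}}=1/\lambda_i$. By \eqref{eq:gate}, some $i$ has $\lambda_i\|b_i\|^2_{O_a}\ge\rho\eta^2/k$. Scaling this $b_i$ by a power of two gives a vector $b$ with
\begin{equation}\label{eq:b}
1\le\|b\|^2_{O_a}\le4,\qquad\varphi_F(0,0,b)\le\frac{4k}{\rho\eta^2}=\frac{\eta K}4 .
\end{equation}
Let $\Pi_w$ be a surjective linear map on the state space of $v(w)$ whose kernel is spanned by $b$. Define
\[
\kappa_w(\theta)=\frac{\theta^\top M_a\binom0b}{\|b\|^2_{O_a}},\qquad\pen_w(\tau,\xi)=K\bigl(\kappa_w(\tau,\xi)-\nu\tau\bigr)^2 .
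\]
Then $\kappa_w(0,b)=1$, and $|\kappa_w(\theta)|\le\|\theta\|_{M_a}$ by the Cauchy--Schwarz inequality. The objects $b$, $\Pi_w$ and $\kappa_w$ do not depend on $\nu$. The next lemma shows that the penalties pay for a jump of the state in the direction $b$.

\begin{lemma}\label{lem:jump}
If $w=(F,a,\nu)$ is a gate and $\Pi_w\xi^-=\Pi_w\xi^+$, then
\[
\varphi_F(\tau,\xi,\xi^+)\le(1+\eta)\varphi_F(\tau,\xi,\xi^-)+\pen_w(\tau,\xi^-)+\pen_w(\tau,\xi^+).
\]
\end{lemma}
\begin{proof}
We have $\xi^+-\xi^-=tb$ with $t=\kappa_w(\tau,\xi^+)-\kappa_w(\tau,\xi^-)$. Hence the two penalties add up to at least $Kt^2/2$. By \eqref{eq:b},
\[
\varphi_F(\tau,\xi,\xi^+)\le(1+\eta)\varphi_F(\tau,\xi,\xi^-)+\frac2\eta t^2\varphi_F(0,0,b)\le(1+\eta)\varphi_F(\tau,\xi,\xi^-)+\frac{Kt^2}2.\qedhere
\]
\end{proof}

\begin{definition}[Reduced diagram]
The \emph{reduced diagram} $\dd'$ of a diagram $\dd$ has as nodes a root, all gates, and one terminal for each link that ends at a terminal of $\dd$. For the root put $v(w)=r$, and for a terminal let $v(w)$ be the last node of its link. In both cases $\pen_w=0$ and $\Pi_w$ is the identity on the zero-dimensional space. The state space of any node $w$ is the range of $\Pi_w$.

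There is an arc from $w$ to $w'$ whenever the link $F'$ of $w'$ starts at $v(w)$. Its support is $S_{F'}$, and its form at $(\tau,\zeta,\zeta')$ is
\begin{equation}\label{eq:newarc}
\min\bigl\{\pen_w(\tau,\xi)+(1+\eta)\varphi_{F'}(\tau,\xi,\xi')+\pen_{w'}(\tau,\xi'):\;\Pi_w\xi=\zeta,\;\Pi_{w'}\xi'=\zeta'\bigr\}.
\end{equation}
\end{definition}

Expression \eqref{eq:newarc} minimizes a positive definite form over the fibers of a linear surjection, so it is a positive definite form. An arc from $w$ to $w'$ implies $v(w)\prec v(w')$. Hence $\dd'$ is acyclic and its paths have at most $n$ arcs. Its size is $\sigma^{O(k^2L)}$. Its dimension is smaller than that of $\dd$, unless both are zero.

\begin{proposition}\label{prop:valid}
If $\dd$ is valid, then $\dd'$ is valid.
\end{proposition}
\begin{proof}
Fix $S$ and the corresponding functions $\Phi$ of $\dd$. We omit $\tau$ from the notation. Let $w\prec w'$, and let the link $F'$ of $w'$ start at $u'$, so that $v(w)=u'$ or $v(w)\prec u'$. If $S_{F'}\not\subseteq S$, put $\Phi'_{ww'}=\infty$. Otherwise put
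\[
\Phi'_{ww'}(\zeta,\zeta')=\inf\bigl\{\pen_w(\xi)+\Phi_{v(w)u'}(\xi,\xi_1)+(1+\eta)\varphi_{F'}(\xi_1,\xi')+\pen_{w'}(\xi')\bigr\},
\]
where the infimum is over all $\xi,\xi_1,\xi'$ with $\Pi_w\xi=\zeta$ and $\Pi_{w'}\xi'=\zeta'$. These functions are jointly convex in $(\tau,\zeta,\zeta')$. Taking $\xi_1=\xi$ gives (V1). Property (V3) follows from Lemma~\ref{lem:shortcut} applied to $F'$, together with (V2) and (V3) for $\dd$.

To prove (V2), let $w\prec w'\prec w''$ and let the link $F''$ of $w''$ start at $u''$. We may assume that $S_{F'}\cup S_{F''}\subseteq S$, since otherwise the right side is infinite. Take any feasible point $(\xi,\xi_1,\xi^-)$ for $\Phi'_{ww'}(\zeta,\zeta')$ and any feasible point $(\xi^+,\xi_2,\xi'')$ for $\Phi'_{w'w''}(\zeta',\zeta'')$. Then $\Pi_{w'}\xi^-=\Pi_{w'}\xi^+$. By (V2) for $\dd$ and Lemmas~\ref{lem:shortcut} and~\ref{lem:jump},
\begin{align*}
\Phi_{v(w)u''}(\xi,\xi_2)&\le\Phi_{v(w)u'}(\xi,\xi_1)+\varphi_{F'}(\xi_1,\xi^+)+\Phi_{v(w')u''}(\xi^+,\xi_2)\\
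&\le\Phi_{v(w)u'}(\xi,\xi_1)+(1+\eta)\varphi_{F'}(\xi_1,\xi^-)+\pen_{w'}(\xi^-)\\
&\qquad+\pen_{w'}(\xi^+)+\Phi_{v(w')u''}(\xi^+,\xi_2).
\end{align*}
Add $\pen_w(\xi)+(1+\eta)\varphi_{F''}(\xi_2,\xi'')+\pen_{w''}(\xi'')$ to both sides. The left side is then at least $\Phi'_{ww''}(\zeta,\zeta'')$, and the right side is the sum of the objective values of the two feasible points. Taking infima proves (V2).
\end{proof}

\begin{proposition}\label{prop:reduce}
Suppose that $\dd$ has a complete path $P$ with $c(P)\le2$ and $\varphi_P(1)\le2$. Then $\dd'$ has a complete path of cost at most $c(P)+\varepsilon/(2k)$ and value at most $\varphi_P(1)+26n\eta$.
\end{proposition}
\begin{proof}
We process $P=(a_1,\dots,a_m)$ in phases, starting from $p=0$.

\medskip\noindent\textbf{One phase.}
For a budget $\beta$, let $\ell(\beta)$ be the largest $\ell\le m$ such that $P[p,\ell]$ is $\beta$-short. If $\ell(\beta)<m$, then $c(P[p,\ell(\beta)])>L\beta$. Choose the least budget $\beta$ for which $\ell(\beta)=m$ or $P[p,\ell(\beta)]$ is not $\beta$-quiet. It exists because the largest budget satisfies $L\beta\ge2$.

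If $\beta$ is the smallest budget, put $\ell^-=p$. Otherwise put $\ell^-=\ell(\beta/2)$. In the latter case, by the choice of $\beta$, the stretch $P[p,\ell^-]$ is $(\beta/2)$-short and $(\beta/2)$-quiet, and it costs more than $L\beta/2$. In both cases,
\begin{equation}\label{eq:charge}
\beta\le\frac1{nL}+\frac2L\,c(P[p,\ell^-]).
\end{equation}
There are two possibilities.
\begin{itemize}
\item If $P[p,\ell(\beta)]$ is $\beta$-quiet, then $\ell(\beta)=m$. Replace $P[p,m]$ by the bundle of Proposition~\ref{prop:bundle}, and stop.
\item Otherwise let $t$ be the largest index such that $P[p,t]$ is $\beta$-quiet, so that $p<t<\ell(\beta)$. Replace $P[p,t]$ by the bundle $\Gamma$ of Proposition~\ref{prop:bundle}, \emph{mark} the node $v_t$, and keep the arc $a_{t+1}$. If $\ell^->t+1$, also replace $P[t+1,\ell^-]$ by its bundle for the budget $\beta/2$. The next phase starts at $\max\{t+1,\ell^-\}$, unless this index is $m$.
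\end{itemize}
In the second case $P[p,t+1]$ is not $\beta$-quiet, so $\tr(O_{a_{t+1}}D_{ijt})>\eta^2$ for some $p\le i<j\le t$. By Proposition~\ref{prop:bundle}(iii),
\begin{equation}\label{eq:marked}
\tr(O_{a_{t+1}}N_\Gamma)\ge\rho\eta^2 .
\end{equation}

\medskip\noindent\textbf{The new path.}
Cut the resulting sequence of bundles at the marked nodes into parts $F_1,\dots,F_J$, where $J\le n$. Each part contains at most one kept arc, at most one further bundle from the same phase, and at most one bundle from the next phase. It is therefore a link. For $j<J$, the link $F_j$ ends with a bundle $\Gamma$ that satisfies \eqref{eq:marked}, and $N_{F_j}\succeq N_\Gamma$. Hence $F_j$ and the arc $a$ of $P$ that follows it satisfy \eqref{eq:gate}.

Choose states along $P$ that attain $\varphi_P(1)$, and let $\xi_j$ be the state at the end of $F_j$. We have $\|(1,\xi_j)\|^2_{M_a}\le\varphi_P(1)\le2$, so the functional $\kappa$ associated with $(F_j,a)$ has absolute value at most $2$ at $(1,\xi_j)$. Thus some gate $w_j=(F_j,a,\nu)$ satisfies $\pen_{w_j}(1,\xi_j)\le1/K\le\eta$. The root, the gates $w_1,\dots,w_{J-1}$ and the terminal of $F_J$ form a complete path of $\dd'$.

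\medskip\noindent\textbf{Cost and value.}
There are at most $n$ phases, and their stretches $P[p,\ell^-]$ share no arcs. By \eqref{eq:charge}, the budgets of the phases add up to at most $5/L$. By Proposition~\ref{prop:bundle}(i), a phase increases the cost by at most $2s^2\beta$. The total increase is therefore at most $10s^2/L\le\varepsilon/(2k)$.

For the value, use the states $\Pi_{w_j}\xi_j$ in \eqref{eq:newarc}. By Proposition~\ref{prop:bundle}(ii), the value is at most
\[
(1+\eta)e^{5n\eta}\varphi_P(1)+2n\eta\le(1+12n\eta)\varphi_P(1)+2n\eta\le\varphi_P(1)+26n\eta.\qedhere
\]
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:bicriteria}]
Scale so that $\bar c=\bar q=1$. Construct the diagram of Proposition~\ref{prop:initial} and reduce it $k$ times. The final diagram has dimension zero, and it is valid by Proposition~\ref{prop:valid}. By Propositions~\ref{prop:initial} and~\ref{prop:reduce}, it has a complete path of cost at most $1+\varepsilon/2$ and value at most $1+4n\eta+26kn\eta\le1+\delta$. Both bounds are at most $2$, so Proposition~\ref{prop:reduce} applies in every round.

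In dimension zero, the value of a path is the sum of the numbers $\varphi_a(1)$ over its arcs. Round the arc costs down to multiples of $\varepsilon/(2n)$. Among the complete paths of rounded cost at most $1+\varepsilon/2$, find one of minimum value by dynamic programming over nodes and rounded costs. This path $P$ has value at most $1+\delta$ and cost at most $1+\varepsilon$. By Lemma~\ref{lem:shortcut}, the set $S'=S_P$ has the required properties.

The initial size is $O(k^3n/(\varepsilon\delta))$. Each round raises the size to a power $O(k^2L)=O(k^5/\varepsilon)$, and its number of steps obeys a bound of the same kind. The total is $(n/\delta)^{(2k/\varepsilon)^{O(k)}}$.

All computations are rational, since matrix square roots occur only in the analysis. Lists consist of actual paths. Hence each new form is obtained from $O(s^2n)$ old forms and the parameters \eqref{eq:parameters} by a bounded number of layers of matrix sums, products, inversions and eliminations. A round therefore multiplies encoding lengths by at most a polynomial in $n$ and $k$. Over $k$ rounds, this factor is absorbed in the stated bound.
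\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f^*=h^*-h_0$ and let $S^*$ be optimal in \eqref{eq:setproblem}. For $t\in\{0,c_1,\dots,c_n\}$ put $S_t=\{i:c_i\le t\}$, and let $\bar f$ be the least of the values $c(S_t)+q(S_t)$. Taking for $t$ the largest cost in $S^*$, or $t=0$ if $S^*=\emptyset$, shows that $f^*\le\bar f\le nf^*$. If $\bar f=0$, we already have an optimal set.

Otherwise let $\bar c$ and $\bar q$ range over the positive multiples of $\varepsilon\bar f/(4n)$ that are at most $2\bar f$. For each pair, run the algorithm of Theorem~\ref{thm:bicriteria} with both accuracies equal to $\varepsilon/4$, and keep the best set $S'$ found. One pair satisfies $\bar c\ge c(S^*)$, $\bar q\ge q(S^*)$ and $\bar c+\bar q\le(1+\varepsilon/2)f^*$. Hence
\[
c(S')+q(S')\le(1+\varepsilon/4)(1+\varepsilon/2)f^*\le(1+\varepsilon)f^*.
\]
Solving a linear system for $x$ gives a solution that satisfies \eqref{eq:guarantee} within the first time bound.

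For the second bound, replace the $k$ reductions by a grid. When $q(S)\le1$, the states \eqref{eq:exactstates} satisfy $\|\xi_p\|_\Delta^2\le\lambda_{\max}(H)\|y\|_2^2\le\cond(Q)$. In each $V_p$, take a grid of $(n\cond(Q)/\eta)^{O(k)}$ points that approximates this ball within $\eta^2/n$ in the norm $\|\cdot\|_\Delta$. Rounding the states to the grids changes each $\omega_p$ by at most $2\eta^2/n$ in that norm. It therefore changes $(\sum_pg_p)^{1/2}$ by at most $(8\eta^3)^{1/2}\le\eta$. Apply the final dynamic program of the previous proof to the graph on the grid points, with arc values $g_p|_{x_p=0}$ and $\min_{x_p}g_p$ at $\tau=1$. By \eqref{eq:initial}, the result meets the guarantee of Theorem~\ref{thm:bicriteria}. Running the two algorithms side by side gives the minimum of the two bounds.
\end{proof}

\begin{remark}\label{rem:constraints}
Let $c\ge0$. Suppose that $Z$ is nonempty, is closed under unions of supports, and is given by a binary decision diagram with a single terminal. An example is the contiguity constraint of \citet{GHL}, under which every maximal run of ones has a prescribed minimum length. The PTAS extends to this case, with $n$ replaced in the running time by the size of the given diagram.

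To see this, let $S^\circ\in Z$ be the union of all members of $Z$ contained in $S$. Replace $q(S)$ by $q(S^\circ)$, or by $\infty$ if there is no such member. This function is nonincreasing and is computable in polynomial time. In Proposition~\ref{prop:initial}, place the state spaces and forms on the given diagram. In the definition of $\Phi_{uv}$, allow $x_p\ne0$ only if $p$ lies in the support of some path from $u$ to $v$ whose support is contained in $S$. Put $\Phi_{uv}=\infty$ if no path from $u$ to $v$ has its support in $S$. Then (V1)--(V3) hold, and the proposition holds for all $S\in Z$. The remaining proofs are unchanged, and the algorithm returns $(S')^\circ$.\hfill$\blacksquare$
\end{remark}

\section{Hardness}\label{sec:hard}

We close by showing that, without a conditioning assumption, the exponent must depend on $\varepsilon$. The reduction is a standard subset sum construction, related to those of \citet[\S4]{BC}.

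\begin{proposition}\label{prop:hard}
Consider instances of \eqref{eq:miqo} with bandwidth three and encoding length $I$. Unless $\mathrm P=\mathrm{NP}$, no algorithm attains \eqref{eq:guarantee} in time polynomial in $I$ and $1/\varepsilon$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm attains it in time $f(\varepsilon)I^{O(1)}$ for a computable function $f$.
\end{proposition}
\begin{proof}
Given $m$ lists of $\ell$ nonnegative integers and a target $t\ge0$, consider the problem of choosing one number from each list so that the sum is $t$. It is NP-hard, since lists of the form $\{0,a\}$ give subset sum. Choosing $m$ numbers with a given sum from a single list is W[1]-hard with parameter $m$ \citep{DF}. By color coding \citep{AYZ}, a fixed-parameter algorithm for $m$ lists would give one for a single list.

Write the lists consecutively as $a_1,\dots,a_{m\ell}$. Let $x=(u_1,v_1,w_1,u_2,v_2,w_2,\dots)$, put $v_0=w_0=0$, and let $Ax=b$ be the system
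\[
v_i=v_{i-1}+a_iu_i,\quad w_i=w_{i-1}+u_i\quad(i\in[m\ell]),\qquad w_{j\ell}=j\quad(j\in[m]),\qquad v_{m\ell}=t.
\]
The matrix $A^\top A$ has bandwidth three. In any solution, the $u_i$ of each list add up to one. Hence a solution with at most $m$ nonzero $u_i$ exists if and only if the required choice exists.

Let $\Lambda$ be the product of the squared norms of the columns of $A$. If $b$ is not in the span of a set of columns, its squared distance to that span is a ratio of positive integer Gram determinants. By Hadamard's inequality, it is at least $1/\Lambda$. Up to an additive constant, minimizing
\[
(m+1)\Lambda\|Ax-b\|_2^2+\frac{\|x\|_2^2}{12m\ell(t+m)^2}+\|u\|_0
\]
is an instance of \eqref{eq:miqo}. Its optimal value is at most $m+1/4$ if the choice exists, and at least $m+1$ otherwise. The quadratic part is nonnegative, so \eqref{eq:guarantee} gives a $(1+\varepsilon)$-approximation of this value. Taking $\varepsilon=1/(2m+2)$ distinguishes the two cases.
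\end{proof}

\end{document}
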